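# Minimax estimation of a regression threshold under near-epoch dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a threshold can be located in a time series regression with $p$ covariates. The variables are $L^r$-near-epoch dependent on an absolutely regular process, with $r\ge8$ and polynomial decay exponents $d_{\rm NED}\ge4$ and $d_{\rm mix}>2$. Let $\kappa=\min\{d_{\rm mix},rd_{\rm NED}\}$. Under bounded sparsity, bounded conditional eighth moments and a nondegenerate conditional design, the minimax rate for threshold effects of size at least $\Delta$ is $(n\Delta^2)^{-\kappa/(\kappa+1)}$. With martingale difference errors it is $\max\{(n\Delta^2)^{-1},n^{-\kappa/(\kappa+1)}\}$. The bounds match up to constants when $\Delta$ exceeds $n^{-1/2}+p^{1/r}n^{-d_{\rm NED}}$ by a suitable power of $\log n$. For general errors, this restriction is necessary up to logarithms. In particular, no estimator attains the classical rate $1/n$ uniformly under the time series assumptions of Li and Yan (2024), even with known slopes and independent Gaussian errors.

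*Keywords:* Threshold regression, Minimax lower bound, Superconsistency, Near-epoch dependence.

*JEL classification:* C13, C22, C24, C55.

## 1 Introduction

Studies of state dependence often report the level of unemployment, debt or financial stress at which an economic relationship changes. Such estimates are usually regarded as very precise. With a fixed threshold effect, least squares locates the threshold at rate $1/n$ in geometrically ergodic autoregressions (Chan, 1993). With an effect of vanishing size $\Delta$, the rate is $1/(n\Delta^2)$ under $\rho$-mixing and martingale difference errors (Hansen, 2000). This precision comes from the few dates at which the threshold variable lies close to the threshold, so it depends on how those dates are spread over time.

Li and Yan (2024) extend the high-dimensional threshold Lasso of Lee, Seo and Shin (2016) to a broad class of time series. Their model is
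$$
Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\ldots,n, \tag{1.1}
$$
where $X_i\in\mathbb R^p$, $Q_i$ is uniformly distributed, and the errors may be serially correlated. Each variable is $L^8$-near-epoch dependent (NED) on an absolutely regular process, with polynomial decay exponents $d_{\rm NED}>11/2$ and $d_{\rm mix}>5$. For a fixed effect and bounded sparsity, their Theorem S.1 gives
$$
|\widehat\tau-\tau_0|=O_P\{n^{-1+\omega+2a}\log(2pn)\}. \tag{1.2}
$$
Here $\omega>1/(1+d_{\rm mix})$ is a blocking exponent and $a>1/6$ is a truncation exponent. Their conditions also imply $p=o(n^2)$. They make no claim of optimality, and one might expect a better argument to recover $1/n$.

Our principal result shows that it cannot, and identifies the rate that replaces $1/n$. For NED in $L^r$, define
$$
\kappa=\min\{d_{\rm mix},\ r\,d_{\rm NED}\}.
$$
No estimator improves uniformly on $(n\Delta^2)^{-\kappa/(\kappa+1)}$. The lower bound uses one stationary process whose dependence structure does not change with $n$. At each date, its covariates, threshold variable and Gaussian error are mutually independent. For fixed $\Delta$ it satisfies the assumptions behind (1.2). The blocking factor $n^\omega$ in (1.2) therefore reflects a real loss: it cannot be reduced below $n^{1/(1+\kappa)}$.

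We also construct an estimator that attains the lower bound with no logarithmic loss. This result assumes bounded sparsity, and its conditional moment and design conditions are stronger than those of Li and Yan. The main difficulty is that an indicator of $Q_i$ inherits only the NED exponent $rd_{\rm NED}/(r+1)$, which for $r=8$ is one ninth of the exponent in $\kappa$. We avoid this loss through a tail bound for the number of visits of $Q_i$ to a short interval.

Two further results complete the analysis. With martingale difference errors, the minimax rate is the larger of $(n\Delta^2)^{-1}$ and $n^{-\kappa/(\kappa+1)}$. With general errors, a fixed effect and $p\asymp n^\nu$, the rate $n^{-\kappa/(\kappa+1)}$ holds for every $\nu<rd_{\rm NED}$, whereas no estimator is uniformly consistent for $\nu>rd_{\rm NED}$. For example, let $r=8$ and $d_{\rm mix}=d_{\rm NED}=6$. The bound (1.2) is slower than $n^{-11/21}$ and requires $\nu<2$. The minimax rate over our class is $n^{-6/7}$ for all $\nu<48$.

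This paper contributes to the literature on threshold estimation with persistent data. Chen and Stengos (2026) obtain a root-$n$ rate for least squares when the threshold variable is nearly integrated and so seldom visits the threshold. Our threshold variable is stationary and has the same expected number of visits as an independent sample. The loss arises because the visits come in groups, and it applies to every estimator.

The paper also relates to work on learning from dependent observations. The effective sample size $n^{d_{\rm mix}/(1+d_{\rm mix})}$ is familiar from upper bounds based on the blocking method of Yu (1994). Deb and Mukherjee (2024), Ziemann et al. (2024) and Gao, Hou and Lin (2026) give conditions under which independent-data rates survive dependence. Our example is in the tradition of the renewal counterexamples for mixing sequences; see Doukhan, Massart and Rio (1994) and Rio (2017). Polynomial restrictions on $p$ under NED appear as sufficient conditions for the linear Lasso in Adamek, Smeekes and Wilms (2023).

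Section 2 defines the model class and states the lower bounds. Section 3 gives the matching upper bounds and the limit on the dimension, and Section 4 concludes. All proofs are in the appendix.

### Notation

We write $|v|_q$ for the $\ell_q$ norm of a vector, $|v|_0$ for its number of nonzero entries and $v^{(j)}$ for its $j$th entry. The $j$th coordinate vector is $e_j$. For a matrix, $\|A\|_\infty$ is the largest absolute entry. For a random variable, $\|V\|_q=(E|V|^q)^{1/q}$. An interval $I$ has length $|I|$ and closed $h$-neighborhood $I^h$, and
$$
N_m(I)=\sum_{i=1}^m\mathbf 1\{Q_i\in I\}.
$$
Let $\ell_n=\log(2pn)$. Generic positive constants $C$ and $c$ depend only on the quantities fixed at the start of Section 2.1.

## 2 The Model Class and Minimax Lower Bounds

### 2.1 The Model Class

Fix $r\ge8$, $d_{\rm NED}\ge4$, $d_{\rm mix}>2$, an integer $s_0\ge1$, a constant $C_0\ge106$, and $\mathbb T=[t_0,t_1]$ with $0<t_0<t_1<1$. Then $\kappa>2$. The dimension $p\ge1$ and the effect size $\Delta_n\in(0,1/2]$ may vary with $n$.

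**Assumption 1.** The sequence $(X_i,Q_i,U_i,s_i)_{i\in\mathbb Z}$ is strictly stationary.

(i) The absolute regularity coefficients of the innovations $(s_i)$ satisfy $\beta_s(k)\le C_0(1+k)^{-d_{\rm mix}}$.

(ii) Write $V_i^{[m]}=E[V_i\mid s_{i-m},\ldots,s_{i+m}]$. For every $V_i\in\{Q_i,U_i,X_i^{(1)},\ldots,X_i^{(p)}\}$ and $m\ge0$,
$$
\|V_i-V_i^{[m]}\|_r\le C_0(1+m)^{-d_{\rm NED}}.
$$

**Assumption 2.** Model (1.1) holds, together with the following conditions.

(i) $Q_i\sim{\rm Unif}[0,1]$ and $E[U_i\mid X_i,Q_i]=0$.

(ii) Almost surely, $\max_jE[(X_i^{(j)})^8+U_i^8\mid Q_i]\le C_0$, and the smallest eigenvalue of $E[X_iX_i'\mid Q_i]$ is at least $1/C_0$.

(iii) $|\beta_0|_0+|\delta_0|_0\le s_0$, $|\beta_0|_\infty\vee|\delta_0|_\infty\le C_0$, $|\delta_0|_2\ge\Delta_n$ and $\tau_0\in\mathbb T$.

Assumptions 1 and 2(i) are those of Li and Yan, with a wider range of exponents. Assumption 2(ii) strengthens their conditional moment bound and takes the place of their restricted eigenvalue and empirical identification conditions. Assumption 2(iii) holds the sparsity fixed but lets the threshold effect shrink.

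We consider two cases.

**Case I. General errors.** Let $\mathcal P_n^{\rm I}$ contain all laws satisfying Assumptions 1 and 2, and set
$$
\varepsilon_n^{\rm I}=(n\Delta_n^2)^{-\kappa/(\kappa+1)}.
$$

**Case II. Martingale difference errors.** Let $\mathcal P_n^{\rm II}$ contain the laws in $\mathcal P_n^{\rm I}$ for which $E[U_i\mid X_i,Q_i,(X_k,Q_k,U_k)_{k<i}]=0$, and set
$$
\varepsilon_n^{\rm II}=(n\Delta_n^2)^{-1}\vee n^{-\kappa/(\kappa+1)}.
$$

### 2.2 Lower Bounds

We construct a process that approaches the midpoint $\bar\tau$ of $\mathbb T$ only during rare episodes. The closer the approach, the longer the episode lasts.

Fix a small constant $c_1>0$. Put $\pi_0=1$ and $\pi_j=c_12^{-j(1+\kappa)}$ for $j\ge1$. Independently for each date $k\in\mathbb Z$ and each $j\ge0$, an *episode of level $j$* starts at $k$ with probability $\pi_j$. It covers the dates $k,\ldots,k+2^j-1$ and carries an independent standard normal mark.

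Date $i$ is *governed* by the episode of highest level that covers it, with ties resolved in favor of the latest start. Let $K_i$ be that level, which is finite because $\sum_j2^j\pi_j<\infty$. Define
$$
w_j=P(K_i=j),\qquad \bar\tau_j=\bar\tau+\sum_{l\ge j}w_l,\qquad I_j=[\bar\tau_{j+1},\bar\tau_j)\quad(j\ge1),
$$
and $I_0=[0,1]\setminus[\bar\tau,\bar\tau_1)$. Given the episodes, draw $Q_i$ uniformly from $I_{K_i}$, independently across dates. Let all $X_i^{(j)}$ be independent random signs, independent of everything else.

In Case I, let $U_i$ be $X_i^{(1)}$ times the mark of the episode governing date $i$. In Case II, use instead the mark of the level-0 episode starting at $i$. The errors are then i.i.d. and independent of the whole design.

In both cases, $Q_i$ is uniform, the sample has no ties in $Q_i$, and $U_i\sim N(0,1)$. At each date, $X_i$, $Q_i$ and $U_i$ are mutually independent. Let $P_\tau$ be the law of (1.1) with $\beta_0=0$, $\delta_0=\Delta_ne_1$ and $\tau_0=\tau$.

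**Theorem 1.** *Let $c_1$ be sufficiently small and suppose that $n\Delta_n^2\to\infty$. In either case, write $\mathcal P_n$ and $\varepsilon_n$ for the corresponding class and rate. Then $P_\tau\in\mathcal P_n$ for all $\tau\in\mathbb T$, and*
$$
\lim_{u\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\widehat\tau}\ \sup_{\tau\in\mathbb T}P_\tau\big(|\widehat\tau-\tau|\ge u\,\varepsilon_n\big)=1.
$$

The infimum includes estimators that know the slopes and the law of $(X_i,Q_i,U_i)_{i\in\mathbb Z}$. The least favorable thresholds approach $\bar\tau$, so the result is a local minimax bound at that point. Applied to the midpoint of a confidence interval, it shows that intervals of length uniformly $o_P(\varepsilon_n)$ have worst-case coverage tending to zero.

**Corollary 1.** *Let $r=8$, $d_{\rm mix}>5$ and $d_{\rm NED}>11/2$. Fix $\Delta_n=\Delta$, and let $p$ satisfy the exponent restrictions of Li and Yan (2024, Section S4). In both cases, the laws $P_\tau$ satisfy their Assumptions S.2–S.4 with common constants. Hence no estimator has error uniformly $o_P(n^{-\kappa/(\kappa+1)})$ under the conditions of their Theorem S.1.*

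## 3 The Grid Least Squares Estimator and Matching Upper Bounds

### 3.1 Visits to a Short Interval

The upper bounds rest on the fact that no process satisfying Assumption 1 groups its visits more severely than the example.

**Lemma 1.** *Suppose that Assumption 1 holds and $Q_i\sim{\rm Unif}[0,1]$. For every integer $m\ge1$, every interval $I$ with $m|I|\le1$, and every $t>0$,*
$$
P\{N_m(I)>t\}\le C\,m\,t^{-1-\kappa}.
$$

The right side has the order of the expected number of episodes longer than $t$ that start within $m$ dates in Section 2.2.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. Let $H_i$ be a product of two variables, not necessarily distinct, from $\{U_i,X_i^{(1)},\ldots,X_i^{(p)}\}$. For every $n$ and every interval $I\subseteq[0,1]$,*
$$
{\rm Var}\Big(\sum_{i=1}^nH_i\mathbf 1\{Q_i\in I\}\Big)\le C\,n\,|I|^{1-1/\kappa}.
$$

**Remark 1.** If the observed process is itself mixing, the corresponding bound with $d_{\rm mix}$ follows from classical covariance inequalities (Davydov, 1968; Rio, 2017). Under NED, approximating each indicator separately replaces $\kappa$ by $\min\{d_{\rm mix},rd_{\rm NED}/(r+1)\}$, even for bounded $H_i$. Lemma 1 removes this loss.

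### 3.2 The Estimator and Its Rate

Define
$$
b_n=\sqrt{\ell_n/n}+(p\ell_n)^{1/r}(\ell_n/n)^{d_{\rm NED}},\qquad \lambda_n=\sqrt{b_n\Delta_n}.
$$
We estimate the slopes first and then the threshold, as in the refinement step of Lee et al. (2018). The first step combines medians of means (see Lugosi and Mendelson, 2019) with the selector of Candès and Tao (2007).

(i) Put $K=\lceil24\ell_n\rceil$ and $m=\lfloor n/(4K)\rfloor$, and form the blocks $\{4km+1,\ldots,4km+m\}$ for $0\le k<K$. For $I=[t_1,1]$ and $I=[0,t_0)$, let $\widehat S$ be the entrywise median of the block averages of
$$
(X_i',Y_i)'(X_i',Y_i)\mathbf 1\{Q_i\in I\}.
$$
Compute
$$
\widetilde\theta\in\arg\min\{|\vartheta|_1:\ |\widehat S_{XY}-\widehat S_{XX}\vartheta|_\infty\le\lambda_n\},
$$
with $\widetilde\theta=0$ if the constraint set is empty. Set to zero all entries smaller than $\sqrt{\lambda_n\Delta_n}$ in absolute value. Call the result $\widehat\beta$ for the first interval and $\widehat\beta+\widehat\delta$ for the second.

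(ii) Given a mesh $\varepsilon_n$, let $\widehat\tau$ minimize
$$
L_n(\tau)=\sum_{i=1}^n\big(Y_i-X_i'\widehat\beta-X_i'\widehat\delta\,\mathbf 1\{Q_i<\tau\}\big)^2
$$
over the grid $\{t_0+k\varepsilon_n:k=0,1,\ldots\}\cap\mathbb T$.

**Theorem 2.** *Suppose that $\Delta_n/b_n\to\infty$. In either case, write $\mathcal P_n$ and $\varepsilon_n$ for the corresponding class and rate. Then the estimator with mesh $\varepsilon_n$ satisfies*
$$
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}P\big(|\widehat\tau-\tau_0|>M\varepsilon_n\big)=0.
$$

Theorems 1 and 2 show that $\varepsilon_n^{\rm I}$ and $\varepsilon_n^{\rm II}$ are the exact minimax rates whenever $\Delta_n/b_n\to\infty$. The estimator uses $\Delta_n$ and the dependence exponents. We do not study adaptation to them.

**Remark 2.** Let $p$ be fixed and $\Delta_n\asymp n^{-\alpha}$ with $0\le\alpha<1/2$. In Case I, the rate $n^{-(1-2\alpha)}$ of Hansen (2000) is not uniformly attainable for any $\alpha$. In Case II, it is attainable exactly when $\alpha\ge1/(2\kappa+2)$. For smaller $\alpha$, a larger threshold effect gives no improvement in the rate.

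### 3.3 The Restriction on the Dimension

In Case I, the condition of Theorem 2 can be weakened by logarithmic factors at most.

**Theorem 3.** *If $\Delta_n=o(n^{-1/2}+p^{1/r}n^{-d_{\rm NED}})$, then*
$$
\liminf_{n\to\infty}\ \inf_{\widehat\tau}\ \sup_{P\in\mathcal P_n^{\rm I}}P\Big(|\widehat\tau-\tau_0|\ge\frac{t_1-t_0}2\Big)\ge\frac12 .
$$

The term involving $p$ arises because Assumption 1(ii) restricts each covariate separately. An irrelevant covariate may imitate a threshold effect over the whole sample with polynomially small probability. When there are enough covariates, several will do so. The construction for this term uses bounded variables, so the restriction is unrelated to heavy tails.

## 4 Conclusion

Under polynomial mixing and near-epoch dependence, a regression threshold cannot be estimated uniformly at rate $1/n$. Under Assumptions 1 and 2, and for effects large relative to $b_n$, the exact rate depends on the two decay exponents only through $\min\{d_{\rm mix},rd_{\rm NED}\}$. Martingale difference errors restore the usual rate for sufficiently small effects in this range, but not for fixed ones. Growing sparsity, weaker conditional moments and confidence sets that adapt to the dependence remain open.

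# Appendix

Section S1 collects auxiliary lemmas and Section S2 proves the main results. Throughout, $d=d_{\rm NED}$ and $\Delta=\Delta_n$. All stochastic bounds are uniform over the model class.

## S1 Auxiliary Lemmas

We use four standard results: Berbee's (1979) coupling, Davydov's (1968) inequality, the Chernoff bound and the Rademacher–Menshov inequality. See Rio (2017) for the first two.

**Lemma S.1.**

*(i) Let $W_1,\ldots,W_K$ be random vectors that are functions of the innovations on successive time intervals separated by at least $m$ dates. On an extended space there are independent $W_b^*$, each distributed as $W_b$, with $P(W_b\ne W_b^*)\le\beta_s(m)$.*

*(ii) Two such real variables satisfy $|{\rm Cov}(W_1,W_2)|\le C\beta_s(m)^{1/2}\|W_1\|_4\|W_2\|_4$. If they are indicators, then $|{\rm Cov}(W_1,W_2)|\le\beta_s(m)$.*

*(iii) A sum of independent variables with values in $[0,t']$ and total mean at most $\mu$ exceeds $t>0$ with probability at most $(e\mu/t)^{t/t'}$.*

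*(iv) If $\xi_1,\ldots,\xi_K$ are orthogonal in $L^2$, then $E\max_{k\le K}(\sum_{l\le k}\xi_l)^2\le C\log^2(2K)\sum_lE\xi_l^2$.*

By Markov's inequality and Assumption 1(ii),
$$
P(|Q_i-Q_i^{[m]}|>h)\le C\{(1+m)^{-d}/h\}^r. \tag{S1.1}
$$
Define the expected excess number of visits per date by
$$
\mathcal E(m,h,t)=\sup_{|I|\le h}\ m^{-1}E\{N_m(I)-t\}_+ .
$$
This is at most $h\wedge1$ and is nonincreasing in $t$. The next lemma relates two time scales.

**Lemma S.2.** *Under the conditions of Lemma 1, for integers $1\le m'\le m$, for $0<h\le h'$ and for $t,t'>0$,*
$$
\mathcal E(m,h,4t)\le C\Big\{\mathcal E(m',5h',t')+\Big(\frac{(m')^{-d}}{h'}\Big)^r+(m')^{-d_{\rm mix}}+\Big(\frac{33mh'}t\Big)^{t/t'}\Big\}.
$$

*Proof.* Fix $I$ with $|I|\le h$, and put
$$
\xi_i=\mathbf 1\{Q_i^{[m']}\in I^{h'}\},\qquad R_i=\mathbf 1\{|Q_i-Q_i^{[m']}|>h'\}.
$$
Then $|I^{2h'}|\le5h'$ and
$$
\mathbf 1\{Q_i\in I\}\le\xi_i+R_i,\qquad \xi_i\le\mathbf 1\{Q_i\in I^{2h'}\}+R_i .
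$$
If $ER_i>h'$, the claim follows from $\mathcal E\le h$ and (S1.1). We may therefore assume that $E\xi_i\le6h'$.

Cover $\{1,\ldots,m\}$ by consecutive blocks $B_b$ of length $m'$ and total length at most $2m$. Let $W_b=t'\wedge\sum_{i\in B_b}\xi_i$. Then
$$
N_m(I)\le\sum_bW_b+\sum_b\Big(\sum_{i\in B_b}\mathbf 1\{Q_i\in I^{2h'}\}-t'\Big)_++2\sum_b\sum_{i\in B_b}R_i .
$$
The last two terms have total expectation at most $2m\,\mathcal E(m',5h',t')+4mER_1$.

Divide the block indices into four classes modulo 4. Within a class, the $W_b$ depend on innovations separated by at least $m'$ dates. Apply Lemma S.1(i) to each class. Since $0\le W_b\le m'$, we have $E\sum_b|W_b-W_b^*|\le2m\beta_s(m')$.

In each class, $\sum W_b^*$ is at most $2m$ and has mean at most $12mh'$. Lemma S.1(iii) bounds its expected excess over $t$ by $2m(33mh'/t)^{t/t'}$. Adding these bounds proves the claim. ∎

## S2 Proofs of Main Results

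### S2.1 Proofs for Section 2.2

**Proof of Theorem 1.**

*Step 1. Membership.* For small $c_1$ we have $\bar\tau_1\le t_1$. For $j\ge1$,
$$
w_j=\{1-(1-\pi_j)^{2^j}\}\prod_{l>j}(1-\pi_l)^{2^l}\in\big[c_12^{-j\kappa}/4,\ c_12^{-j\kappa}\big]. \tag{S2.1}
$$
Assumption 2 follows from the one-period law described in Section 2.2 and $EU_i^8=105$. In Case II, the martingale difference condition holds by independence.

For $k\ge1$, the probability that a given date is covered by an episode starting at least $k$ dates earlier is at most
$$
\sum_{j:\,2^j\ge k+1}2^j\pi_j\le2c_1(1+k)^{-\kappa}. \tag{S2.2}
$$

Suppose first that $\kappa=d_{\rm mix}$. Take $s_i=(X_i,Q_i,U_i)$, so that Assumption 1(ii) is trivial. Replace all draws made at dates $i\le0$ by independent copies. This produces a copy of $(s_i)_{i\ge k}$ that is independent of $(s_i)_{i\le0}$. It agrees with the original unless, in one of the two versions, an episode starting by date 0 covers date $k$. Hence $\beta_s(k)\le4c_1(1+k)^{-\kappa}$ for $k\ge1$.

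Suppose next that $\kappa=rd$. Let $s_i$ collect all draws made at date $i$, so that the innovations are i.i.d. Recompute $(Q_i,U_i)$ using only the episodes that start in $[i-m,i]$. By (S2.2), the values change on an event of probability at most $2c_1(1+m)^{-rd}$, and this event is independent of the marks. The $L^r$ error is therefore at most $Cc_1^{1/r}(1+m)^{-d}$. Passing to conditional expectations at most doubles it. Thus Assumption 1 holds for small $c_1$.

*Step 2. Reduction to testing.* We use the usual reduction to several hypotheses (Tsybakov, 2009, Chapter 2). Suppose that $M$ thresholds are at least $2\rho$ apart and that their sample laws are within total variation distance $\eta$ of $P_{\bar\tau}$. The $M$ events $\{|\widehat\tau-\tau|<\rho\}$ are disjoint, so one has $P_{\bar\tau}$-probability at most $1/M$. For that threshold,
$$
P_\tau(|\widehat\tau-\tau|\ge\rho)\ge1-1/M-\eta .
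$$
For each fixed $M$, it suffices to find such thresholds with $\eta\le CM^{-1/2}$ and $\rho\ge c_M\varepsilon_n$, where $c_M>0$ may depend on $M$.

*Step 3. Case I.* Let $j_0$ be the smallest integer with $2^{j_0(1+\kappa)}\ge Mn\Delta^2$. For large $n$ we have $j_0\ge1$ and $2^{j_0}\le n$. The number $D$ of episodes of level at least $j_0$ that meet the sample satisfies
$$
ED\le\sum_{j\ge j_0}(n+2^j)\pi_j\le Cn2^{-j_0(1+\kappa)}\le\frac C{M\Delta^2}. \tag{S2.3}
$$
Take the thresholds $\bar\tau_j$ for $j_0\le j<j_0+M$. By (S2.1), they are at least $2c_M\varepsilon_n^{\rm I}$ apart.

Condition on everything except the marks. The variable $X_i^{(1)}Y_i$ equals the governing mark plus $\Delta\mathbf 1\{Q_i<\tau_0\}$. Moving the threshold from $\bar\tau$ to $\bar\tau_j$ adds $\Delta$ exactly at the dates with $K_i\ge j$. This has the same effect on the data as adding $\Delta$ to the marks of the episodes of level at least $j$ that meet the sample.

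The Kullback–Leibler divergence is thus at most $\Delta^2ED/2\le C/M$. Pinsker's inequality gives the required $\eta$.

*Step 4. Case II.* If $n^{-\kappa/(\kappa+1)}\ge(n\Delta^2)^{-1}$, define $j_0$ and the thresholds as in Step 3, with $n$ in place of $n\Delta^2$. The calculation in (S2.3) gives $P(D>0)\le C/M$. When $D=0$, all these thresholds generate the same data as $\bar\tau$.

Otherwise, take the thresholds $\bar\tau+j/(M^2n\Delta^2)$ for $1\le j\le M$. The errors are i.i.d. normal and independent of the design, so
$$
{\rm KL}(P_\tau,P_{\tau'})=n\Delta^2|\tau-\tau'|/2. \tag{S2.4}
$$
Each divergence from $P_{\bar\tau}$ is at most $1/(2M)$. Step 2 applies in both situations. ∎

**Proof of Corollary 1.** Their Assumption S.2 follows from Step 1 above, because the covariates are bounded and the error is Gaussian and independent of $(X_i,Q_i)$. Their Assumption S.3 holds because the two regime second-moment matrices are $\tau$ and $1-\tau$ times the identity, and only one coefficient is nonzero.

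It remains to check the empirical identification condition in their Assumption S.4. Let $b$ denote their rate $b_{n,\rm ts}$, which satisfies $b^2\ge n^{-2/3}\ell_n$ and $b\to0$. Let $P_n$ denote a sample average. For a candidate $(\alpha,\tau)$ with $\alpha=(\beta',\delta')'$, let $A$ be the sample mean squared difference between its regression function and the true one. We must show that, with probability tending to one,
$$
A\ge c(|\tau-\tau_0|-b^2)-Cb|\alpha-\alpha_0|_1 \tag{S2.5}
$$
for all $\tau\in\mathbb T$ and all $\alpha$ in a fixed $\ell_1$ ball around $\alpha_0$. Here the constants may depend on $\Delta$ and the radius.

Consider $\tau>\tau_0$, and put $I=[\tau_0,\tau)$ and $v=\beta+\delta-\beta_0-\delta_0$. Proposition 1, proved below, applies with $H_i=(X_i^{(1)})^2=1$. Chebyshev's inequality at the lengths $2^kb^2$, $k\ge0$, shows that
$$
P_n\mathbf 1\{Q_i\in I\}\ge(|I|-b^2)/4\quad\text{for all such }\tau,
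$$
except with probability at most $C/(nb^{2+2/\kappa})\to0$.

Conditional on $(Q_i)$, Hoeffding's inequality bounds the off-diagonal entries of $P_nX_iX_i'$ and $P_nX_iX_i'\mathbf 1\{Q_i<t_0\}$ by $b$, with probability tending to one. Also $P_n\mathbf 1\{Q_i<t_0\}\to_Pt_0$. Restricting $A$ first to $I$ and then to $[0,t_0)$ gives
$$
A\ge\tfrac12\Delta^2P_n\mathbf 1\{Q_i\in I\}-P_n(X_i'v)^2,\qquad A\ge\tfrac12t_0P_n(X_i'v)^2-2b|v|_1^2 .
$$
Eliminating $P_n(X_i'v)^2$ yields (S2.5). For $\tau<\tau_0$, use $v=\beta-\beta_0$ and the interval $[t_1,1]$. ∎

### S2.2 Proofs for Section 3.1

**Proof of Lemma 1.** We first show that for each $a>0$ there is $C_a\ge1$ such that
$$
\mathcal E(\lceil ty\rceil,\,y^{-2},\,C_at)\le C_at^{-\kappa}\quad\text{for all integers }t\ge1\text{ and real }y\in[1,t^a]. \tag{S2.6}
$$
Since $\mathcal E\le1$, we may assume throughout that $t$ is large.

*Step 1. Proof of (S2.6) for $a=1/(8r+8)$.* Fix $I$ with $|I|\le y^{-2}$, and let $j^*=\lceil\log_2y\rceil$. For $0\le j\le j^*$, divide $\{1,\ldots,t2^{j^*}\}$ into consecutive *$j$-blocks* of length $m_j=t2^j$. For $j<j^*$, put
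$$
h_j=4^{-j}\ge y^{-2},\qquad x_j=330\,m_jh_j=330\,t2^{-j}.
$$
By (S1.1) and $d\ge4$,
$$
P(|Q_i-Q_i^{[m_j]}|>h_j)\le Ct^{-\kappa}2^{-j}. \tag{S2.7}
$$
Call a $j$-block *heavy* if more than $5x_j$ of its dates have $Q_i^{[m_j]}\in I^{h_j}$.

To bound the probability of this event, apply Lemma S.2 with $m=m_j$, $h=h'=5h_j$ and $m'=t'=\lceil t^{3/4}\rceil$, and with $x_j$ in place of $t$. The first term on its right side is zero. The last is $2^{-x_j/t'}$, which is smaller than any power of $1/t$ because $y\le t^a$. Hence
$$
\mathcal E(m_j,5h_j,4x_j)\le Ct^{-3\kappa/4}y^{2r}.
$$
Each date counted in the definition of a heavy block either has $Q_i\in I^{2h_j}$ or belongs to the event in (S2.7). Markov's inequality, $m_j/x_j\le y^2$ and $\kappa>2$ therefore give
$$
P(\text{a given $j$-block is heavy})\le Ct^{-3\kappa/4}y^{2r+2}\le Ct^{-5\kappa/8}.
$$
If the indices of two $j$-blocks differ by at least 4, their heaviness depends on innovations separated by at least $m_j$ dates. By Lemma S.1(ii),
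$$
P(\text{both are heavy})\le Ct^{-5\kappa/4}+\beta_s(m_j)\le Ct^{-\kappa}2^{-j}. \tag{S2.8}
$$

Now consider the visits, that is, the dates $i\le t2^{j^*}$ with $Q_i\in I$. Delete a visit if, for some $j<j^*$, either of the following holds:

- $|Q_i-Q_i^{[m_j]}|>h_j$;
- its $j$-block is heavy, and another heavy $j$-block lies at index distance between 4 and 7.

Summing (S2.7) and (S2.8) over $j$ shows that the expected number of deleted visits is at most $C\lceil ty\rceil t^{-\kappa}$.

Let $M_j$ be the largest number of surviving visits in at most four consecutive $j$-blocks. Four consecutive $(j+1)$-blocks consist of eight $j$-blocks. Among these eight, the heavy blocks containing survivors lie within four consecutive blocks, by the second deletion rule. Each remaining block contains at most $5x_j$ survivors, by the first rule. Thus
$$
M_0\le4t,\qquad M_{j+1}\le M_j+40x_j .
$$
The total number of survivors is $M_{j^*}\le4t+40\sum_jx_j\le Ct$. This proves (S2.6) for the stated $a$.

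*Step 2. From $a$ to $2a$.* Let $t^a<y\le t^{2a}$ and $z=\sqrt y$, so that $t^{a/2}<z\le t^a$. Apply Lemma S.2 with
$$
m'=\lceil tz\rceil,\qquad h'=z^{-3},\qquad t'=C_at,
$$
and with $Jt'$ in place of $t$, for an integer $J\ge1$. For large $t$ we have $5h'\le z^{-2}$, so (S2.6) bounds the first term by $C_at^{-\kappa}$. The second and third terms are at most $t^{-\kappa}$, because $d\ge3$. Consequently, for $m\ge m'$ and $h\le z^{-3}$,
$$
\mathcal E(m,h,4JC_at)\le C\Big\{C_at^{-\kappa}+\Big(\frac{33m}{tz^3}\Big)^J\Big\}. \tag{S2.9}
$$
Take $m=\lceil tz^2\rceil$, $h=z^{-4}$ and $J=\lceil2\kappa/a\rceil$. The last term is at most $(66/z)^J\le66^Jt^{-\kappa}$. This proves (S2.6) for $2a$, and hence for every $a$.

*Step 3. Conclusion.* We claim that $\mathcal E(m,1/m,Ct)\le Ct^{-\kappa}$ for all integers $m,t\ge1$.

If $t\le m^{1/\kappa}$, this follows from $\mathcal E\le1/m$. If $t\ge m$, the left side is zero. If $m^{2/3}\le t<m$, use (S2.6) with $a=1/2$ and $y=m/t$, noting that $1/m\le y^{-2}$.

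In the remaining range $m^{1/\kappa}<t<m^{2/3}$, put $z=m^{1/3}\in[t^{1/2},t^{\kappa/3}]$. Then $\lceil tz\rceil\le m$, and the derivation of (S2.9) applies with $a=\kappa/3$ and $h=1/m$. Taking $J=\lceil\kappa\rceil$ proves the claim.

Markov's inequality now gives $P\{N_m(I)>(C+1)t\}\le Cmt^{-1-\kappa}$ for integer $t\ge1$. Rescaling $t$ and enlarging $C$ completes the proof. ∎

**Proof of Proposition 1.** Write $\epsilon=|I|>0$, $F_i=H_i\mathbf 1\{Q_i\in I\}$ and $q=\lfloor1/\epsilon\rfloor$. Assumption 2(ii) gives $E|F_i|+EF_i^4\le C\epsilon$. It suffices to show that
$$
\sum_{k\ge0}|{\rm Cov}(F_0,F_k)|\le C\epsilon^{1-1/\kappa}.
$$

*Step 1. Lags $k\le q/2$.* Put $N=N_q(I)$ and $L=q^{1/\kappa}$. Since $EN\le1$ and $\kappa>2$, Lemma 1 gives
$$
EN^3\le3L^2EN+Cq\int_L^\infty t^{1-\kappa}\,dt\le CL^2 .
$$
By the Hölder and Cauchy–Schwarz inequalities,
$$
E\Big(\sum_{i\le q}|F_i|\Big)^2\le E\Big[N^{3/2}\Big(\sum_{i\le q}F_i^4\Big)^{1/2}\Big]\le(EN^3)^{1/2}(Cq\epsilon)^{1/2}\le CL .
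$$
By stationarity, the left side is at least $(q/2)\sum_{0\le k\le q/2}E|F_0F_k|$. These lags therefore contribute at most $CL/q+Cq\epsilon^2\le C\epsilon^{1-1/\kappa}$.

*Step 2. Lags $k>q/2$.* Let $g=rd/(r+1)\ge32/9$. We use the standard approximation of an indicator, as in Li and Yan (2024). Taking $h=(1+m)^{-g}$ in (S1.1) gives
$$
P\big(\mathbf 1\{Q_i\in I\}\ne\mathbf 1\{Q_i^{[m]}\in I\}\big)\le4h+C\{(1+m)^{-d}/h\}^r\le C(1+m)^{-g}. \tag{S2.10}
$$
Let $\widetilde H_i$ be the product of the approximations $V_i^{[m]}$ of the two factors of $H_i$. Then $\|\widetilde H_i\|_4\le C$ and $\|H_i-\widetilde H_i\|_4\le C(1+m)^{-d}$. Hölder's inequality yields
$$
\big\|F_i-\widetilde H_i\mathbf 1\{Q_i^{[m]}\in I\}\big\|_{4/3}\le C(1+m)^{-g/2}. \tag{S2.11}
$$
Twice this bound holds for $\|F_i-F_i^{[m]}\|_{4/3}$. Also $\|F_i^{[m]}\|_4\le\|F_i\|_4\le C\epsilon^{1/4}$. With $m=\lfloor k/3\rfloor$, Hölder's inequality and Lemma S.1(ii) give
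$$
|{\rm Cov}(F_0,F_k)|\le C\epsilon^{1/4}k^{-g/2}+C\epsilon^{1/2}k^{-d_{\rm mix}/2}.
$$
The sum over $k>q/2$ is at most $C\epsilon^{g/2-3/4}+C\epsilon^{(d_{\rm mix}-1)/2}$. The first exponent exceeds 1. The second is at least $1-1/d_{\rm mix}\ge1-1/\kappa$. ∎

### S2.3 Proofs for Section 3.2

**Lemma S.3.** *Suppose that Assumptions 1 and 2 hold and $\Delta/b_n\to\infty$. Let $J_0$ be the union of the supports of $\beta_0$ and $\delta_0$. With probability tending to one, $\widehat\beta$ and $\widehat\delta$ are supported on $J_0$, and*
$$
|\widehat\beta-\beta_0|_1+|\widehat\delta-\delta_0|_1\le C\sqrt{\lambda_n\Delta}=o(\Delta).
$$

*Proof.* Since $b_n\to0$, we have $p\le n^{rd}$ eventually, so $K\asymp\log n$. Fix one of the two intervals $I$, and let $\theta$ be the true coefficient vector on it. Put $Z_i=(X_i',X_i'\theta+U_i)'$, which equals $(X_i',Y_i)'$ when $Q_i\in I$. Define $S=E[Z_iZ_i'\mathbf 1\{Q_i\in I\}]$. Each coordinate of $Z_i$ is a combination of at most $s_0+1$ of the original variables, with bounded coefficients.

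Let $\overline S_{k,jl}$ be the average over block $k$ of $(Z_i^{(j)})^{[m]}(Z_i^{(l)})^{[m]}\mathbf 1\{Q_i^{[m]}\in I\}$. Proposition 1 and (S2.11) give $E|\overline S_{k,jl}-S_{jl}|\le Cm^{-1/2}$.

Call block $k$ *good for $(j,l)$* if $|\overline S_{k,jl}-S_{jl}|\le C'm^{-1/2}$ and the block mean squares of $(Z_i^{(j)})^{[m]}$ and $(Z_i^{(l)})^{[m]}$ are at most $C'$. For a large constant $C'$, this event has probability at least $3/4$.

Apply Lemma S.1(i) to the vectors of all these indicators, and then Hoeffding's inequality. More than half of the blocks are good for every pair $(j,l)$, except with probability at most
$$
K\beta_s(m)+(p+1)^2e^{-K/8}\to0 .
$$

By (S2.10), the original and approximating indicators agree at all sample dates, except with probability $Cnm^{-g}\to0$. By Assumption 1(ii) and a union bound, the largest block root mean square of $Z_i^{(j)}-(Z_i^{(j)})^{[m]}$, over all blocks and coordinates, is $O_P\{(pK)^{1/r}m^{-d}\}$. The Cauchy–Schwarz inequality now shows that the original averages on all good blocks are within $O_P(b_n)$ of their targets. Hence $\|\widehat S-S\|_\infty=O_P(b_n)$.

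Since $b_n=o(\lambda_n)$, we have $(1+|\theta|_1)\|\widehat S-S\|_\infty\le\lambda_n$ with probability tending to one. On this event $\theta$ is feasible, because $S_{XY}=S_{XX}\theta$. Thus $|\widetilde\theta|_1\le|\theta|_1$, and $v=\widetilde\theta-\theta$ satisfies
$$
|v|_1\le2\sqrt{s_0}\,|v|_2,\qquad |S_{XX}v|_\infty\le2\lambda_n .
$$
Assumption 2(ii) gives $c|v|_2^2\le v'S_{XX}v\le2\lambda_n|v|_1$, so $|v|_1\le C\lambda_n$.

Finally, $\lambda_n=o(\sqrt{\lambda_n\Delta})$. Thresholding therefore removes all entries outside the support of $\theta$, and it adds at most $s_0\sqrt{\lambda_n\Delta}$ to the error. ∎

**Proof of Theorem 2.** Write $\varepsilon=\varepsilon_n$. On the event of Lemma S.3, all vectors may be restricted to $J_0$, which has at most $s_0$ elements.

Let $\tau_+$ be the smallest grid point at or above $\tau_0$, if one exists. For each grid point $\tau_++k\varepsilon$, let $A_k=[\tau_+,\tau_++k\varepsilon)$ and
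$$
G_k=\sum_iX_iX_i'\mathbf 1\{Q_i\in A_k\},\qquad W_k=\sum_iX_iU_i\mathbf 1\{Q_i\in A_k\}.
$$
Since $A_k$ lies in the upper regime,
$$
L_n(\tau_++k\varepsilon)-L_n(\tau_+)=\widehat\delta'G_k\{\widehat\delta+2(\widehat\beta-\beta_0)\}-2\widehat\delta'W_k .
$$
The eigenvalues of $EG_k$ lie between $nk\varepsilon/C_0$ and $Cnk\varepsilon$. Also $EW_k=0$, and $|\widehat\delta|_2\ge\Delta/2$ for large $n$. For a sufficiently small $c$ and large $n$, the difference is therefore positive whenever
$$
\|G_k-EG_k\|_\infty\le c\,nk\varepsilon\qquad\text{and}\qquad|W_k|_\infty\le c\,\Delta\,nk\varepsilon. \tag{S2.12}
$$

*Case I.* By Proposition 1 and Chebyshev's inequality, (S2.12) fails with probability at most
$$
\frac C{n\Delta^2(k\varepsilon)^{1+1/\kappa}}=Ck^{-1-1/\kappa}.
$$
The sum over $k\ge M$ is at most $CM^{-1/\kappa}$.

*Case II.* Since $n\varepsilon^{1+1/\kappa}\ge1$, the first condition in (S2.12) again fails with probability at most $Ck^{-1-1/\kappa}$.

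Each coordinate of $(W_k)$ has orthogonal increments with second moments at most $Cn\varepsilon$. Products from different dates have mean zero by the martingale difference condition. Products from the same date vanish because the intervals are disjoint. By Lemma S.1(iv), the second condition fails for some $k\in[2^j,2^{j+1})$ with probability at most
$$
\frac{C(j+2)^22^jn\varepsilon}{(\Delta n2^j\varepsilon)^2}\le C(j+2)^22^{-j},
$$
where we used $n\Delta^2\varepsilon\ge1$. This bound is summable in $j$.

In both cases, the limiting upper bound on $P\{\widehat\tau>\tau_0+(M+1)\varepsilon\}$ tends to zero as $M\to\infty$.

For the other side, compare with the largest grid point $\tau_-\le\tau_0$ and take $A_k=[\tau_--k\varepsilon,\tau_-)$. The difference in the criterion is
$$
\widehat\delta'G_k(\widehat\delta-2v)+2\widehat\delta'W_k,\qquad v=\widehat\beta+\widehat\delta-\beta_0-\delta_0,
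$$
and the same argument applies. ∎

### S2.4 Proof for Section 3.3

**Proof of Theorem 3.** It suffices to argue along subsequences. If $n\Delta^2\to0$, the result follows from (S2.4) with thresholds $t_0$ and $t_1$. We may therefore assume that $n\Delta^2$ is bounded away from zero. Then $\Delta=o(p^{1/r}n^{-d})$ and $p\to\infty$. Fix $M\ge1$.

*Step 1. Construction.* Let $(Y_i,Q_i)$ be i.i.d., with $Y_i$ a random sign independent of $Q_i\sim{\rm Unif}[0,1]$. For $a\in\{0,1\}$, define
$$
\phi_a(y,q)=\Delta\,y\,\mathbf 1\{q<t_a\}.
$$
Independently for each date and each covariate, place a label with probability $\pi=M/(np)$. Choose the label uniformly from $\{\pm\phi_0,\pm\phi_1\}$. Let $\zeta_{ij}$ be the latest label of covariate $j$ in $(i-2n,i]$, or the zero function if there is none.

For $|u|\le1/2$, let $\psi_u$ be the quantile function of the density $(1+ux)/2$ on $[-1,1]$. Integrating the density shows that $|\psi_u-\psi_0|\le|u|/2$. With independent uniform variables $V_{ij}$, set
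$$
X_i^{(j)}=\psi_{\zeta_{ij}(Y_i,Q_i)}(V_{ij}).
$$
Call the resulting law $P_*$. Let $P_{a,j}$ be the same construction, except that $\zeta_{ij}=\phi_a$ at all dates for the single covariate $j$.

*Step 2. Membership.* Under $P_{a,j}$, the variable $X_i^{(j)}$ is uniform on $[-1,1]$ and independent of $Q_i$, and
$$
E[Y_i\mid X_i^{(j)},Q_i]=\Delta X_i^{(j)}\mathbf 1\{Q_i<t_a\}.
$$
The labels are symmetric in sign. The other covariates at date $i$ are therefore independent uniform variables, independent of $(Y_i,Q_i,X_i^{(j)})$. Thus Assumption 2 holds with $\beta_0=0$, $\delta_0=\Delta e_j$, $\tau_0=t_a$ and $|U_i|\le3/2$.

Let the innovation $s_i$ consist of all draws made at date $i$. The innovations are i.i.d., and $Q_i$, $U_i$ and $X_i^{(j)}$ are functions of $s_i$. For any other covariate, the NED error is zero when $m\ge2n$. When $m<2n$, comparison with $\psi_0$ bounds it by
$$
\Delta(2n\pi)^{1/r}=\Delta(2M/p)^{1/r}\le(2n)^{-d}
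$$
for large $n$. Hence $P_{a,j}\in\mathcal P_n^{\rm I}$.

*Step 3. Indistinguishability.* Condition on $(Y_i,Q_i)_{1\le i\le n}$. Under $P_*$, the $p$ covariate columns are i.i.d. with some law $\nu$. Let $\nu_a$ be the law of a column whose label is $\phi_a$ throughout the sample.

A column has this label throughout if its only label in $(-n,n]$ lies in $(-n,0]$ and equals $\phi_a$. For large $n$, this has probability at least
$$
n(\pi/4)(1-\pi)^{2n}\ge M/(8p).
$$
Therefore $d\nu_a/d\nu\le8p/M$.

Let $\overline P_a=p^{-1}\sum_jP_{a,j}$. Its likelihood ratio with respect to $P_*$ is the average of $d\nu_a/d\nu$ over the $p$ columns. This average has conditional mean one and conditional variance at most $8/M$. The total variation distance between $\overline P_0$ and $\overline P_1$ is thus at most $\sqrt{8/M}$.

The components of these two mixtures have thresholds $t_0$ and $t_1$, respectively. For any estimator, some component therefore satisfies
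$$
P\Big(|\widehat\tau-\tau_0|\ge\frac{t_1-t_0}2\Big)\ge\frac{1-\sqrt{8/M}}2 .
$$
Letting $M\to\infty$ completes the proof. ∎
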